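# Optimal Stochastic L-Systems Memorize Their Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lotfi and McQuillan infer a stochastic L-system from a sequence of words by maximizing the probability either of one derivation or of the whole sequence. We ask what these optimal systems are when the words really do come from a stochastic L-system. We first solve both optimization problems exactly for all sequences of long words without long repetitions or morphic coincidences. Every optimal system erases almost all letters and stores each observed word as a single successor. We then show that this solution applies almost surely to surviving traces of every primitive system that is neither deterministic nor periodic, once $O(\log m)$ initial words of an $m$-step trace are dropped. With no words dropped, the optimal systems still converge to the system that erases everything. Independent traces prevent this collapse only when their number is doubly exponential in $m$, and we determine the logarithm of that number up to a polynomial factor in $m$.

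## 1 Introduction

A Lindenmayer system, or L-system, rewrites all letters of a word at once [10], and the resulting words can be drawn as stages in the growth of a plant [14]. In a stochastic L-system each letter chooses its successor at random, so one system describes a population of plants. Such models have traditionally been fitted by hand, as in Nishida's study of the Japanese cypress [13].

Work on automatic inference has mostly concerned systems without probabilities [3, 7]. For stochastic systems, Bernard and McQuillan [4] gave a heuristic search for a system that makes the input as probable as possible. Lotfi and McQuillan [12] turned this criterion into two precise problems, one for a single derivation and one for the sum over all derivations. They reduced the first to a search over derivations and the second to a nonlinear program, and proposed the result as a way to learn from positive data. To our knowledge, it has not been asked what the solutions look like, or whether they approach the system that produced the data.

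This paper answers both questions. Theorem 4.3 lists all solutions of both problems under a combinatorial condition on the input. Theorem 5.4 shows that random traces meet this condition, and that the optimal systems tend to the same degenerate system whatever the source was. Theorem 6.1 locates the number of independent traces at which learning begins. The main tool is an inequality, Theorem 4.2, that holds uniformly over all stochastic L-systems, with no bound on the number or length of their productions.

The closest phenomenon we know is in language processing, where unrestricted maximum likelihood stores whole training examples as single rules [6, 16]. Those models can reproduce the empirical distribution, which makes memorization optimal at once. A letter of an L-system cannot see which word it belongs to. Memorization therefore has a cost and must be compared with every competing system, and on deterministic or periodic data it can lose. For one-letter systems, which are Galton–Watson processes, Lockhart [11] found a different obstruction to consistent estimation. Consistency results for unaligned pairs of words, such as [1], concern a fixed finite set of parameters.

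Section 2 fixes notation, and Section 3 states the questions and the tools. Sections 4 and 5 answer Question 1, and Section 6 answers Question 2. Section 7 gives an algorithm for the optimal systems.

## 2 Preliminaries and Notation

Let $V$ be a finite alphabet and $\varepsilon$ the empty word. We write $|w|$ for the length of $w$ and $|w|_a$ for its number of occurrences of $a$. A *factor* is a contiguous subword. A morphism $h:V^*\to V^*$ is *trivial* if $h(a)=\varepsilon$ for every letter $a$. We use $0^0=1$.

### 2.1 S0L-systems and optimality

An S0L-system $H=(V,\omega,P,q)$ has an axiom $\omega$, a finite set $P$ of productions $a\to z$ with $z\in V^*$, and probabilities $q(a\to z)$ that sum to one for each $a$. We put $q=0$ outside $P$.

A *rewriting* of a word $x$ assigns a successor to each position of $x$. When the successors are drawn independently according to $q$, their concatenation is a random word $H(x)$, and we write $q(x\Rightarrow y)=\Pr[H(x)=y]$.

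Let $\theta=(w_0,\dots,w_m)$ with $w_0=\omega$. A *derivation* $d$ with *trace* $\theta$ specifies, for each *step* $j=1,\dots,m$, a rewriting of $w_{j-1}$ with result $w_j$. Its probability $q(d)$ is the product of the probabilities of all productions applied, and
$$q(\theta)=\sum_d q(d)=\prod_{j=1}^m q(w_{j-1}\Rightarrow w_j).$$

The two problems of [12] ask for
$$M_1(\theta)=\max_{H,d}q(d),\qquad M_2(\theta)=\max_H q(\theta).$$
Both maxima exist, since only factors of the words $w_j$ are of use as successors. We call their maximizers *derivation-optimal* and *sequence-optimal*, respectively. The word *optimal* alone means either. Throughout,
$$N_a=\sum_{j<m}|w_j|_a,\qquad N=\sum_a N_a,\qquad \beta(H)=\max_{a\in V}\bigl(1-q(a\to\varepsilon)\bigr).$$
Thus $\beta(H)$ measures the distance from $H$ to the system that erases every letter.

### 2.2 Memorizing systems

**Definition 2.1.** Suppose the words of $\theta$ are nonempty. An *assignment* $\alpha$ chooses, for each step $j$, a letter $\alpha(j)$ occurring in $w_{j-1}$. In the *memorizing system* $H_\alpha$, each step $j$ contributes probability $1/N_{\alpha(j)}$ to the production $\alpha(j)\to w_j$. All remaining probability goes to the productions $a\to\varepsilon$.

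A derivation has *type* $\alpha$ if each step $j$ rewrites one occurrence of $\alpha(j)$ as $w_j$ and erases everything else. With $k_a=|\alpha^{-1}(a)|$, put
$$\Phi(\alpha)=\prod_{a\in V}\frac{(N_a-k_a)^{N_a-k_a}}{N_a^{N_a}},\qquad \Psi(\alpha)=\Phi(\alpha)\prod_{j=1}^m|w_{j-1}|_{\alpha(j)}.$$
If $w_1,\dots,w_m$ are distinct, then under $H_\alpha$ each derivation of type $\alpha$ has probability $\Phi(\alpha)$, and together they have probability $\Psi(\alpha)$.

### 2.3 Systems that generate the data

We reserve $G$ for the system that generates the data. A letter $c$ is a *constant* of $G$ if its only production is $c\to c$, and is *active* otherwise. A word is *legal* if it is a factor of a word derivable from an active letter.

**Definition 2.2.** The system $G$ is *primitive* if:

1. the matrix $(\mathbb E\,|G(a)|_b)$, indexed by the active letters, has a strictly positive power and has spectral radius $\lambda>1$;
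2. every constant occurs in a successor of an active letter;
3. the axiom contains an active letter.

It is *periodic* if there is a word $v$ such that every legal word is a factor of a power of $v$. It is *admissible* if it is primitive, not periodic, and not deterministic.

An admissible system may or may not have erasing productions. An infinite trace *survives* if all its words contain active letters.

**Example 1.** Take the axiom $F$, the constants $[\,,\,],+,-$, and the productions
$$F\to F[+F]F[-F]F,\qquad F\to F[+F]F,\qquad F\to F[-F]F,$$
each with probability $1/3$. Up to rounding, this is the stochastic plant of [14, Section 1.7]. It is primitive with $\lambda=11/3$. The letter $+$ is legal, and so are arbitrarily long words without it. Hence the system is not periodic, and it is admissible.

**Example 2.** Consider a four-step trace of this system that uses only the two shorter productions. Then $N_F=1+3+9+27=40$. The derivation is unique, so the true system gives the trace probability $3^{-40}<10^{-19}$. The memorizing system with $\alpha\equiv F$ gives it probability at least $729\cdot 36^{36}/40^{40}>10^{-6}$.

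## 3 Main Questions and Mathematical Tools

Example 2 shows that the true system can be far from optimal, but it does not identify the optimum. We ask the following.

> **Question 1: Given a long trace of an S0L-system $G$, which systems are optimal for it, and do they approach $G$?**

> **Question 2: How many independent $m$-step traces of $G$ are needed before the optimal system behaves like $G$ for $m$ steps?**

The first tool is the weighted inequality of arithmetic and geometric means, as used in [12].

**Lemma 3.1.** *Let $n_i\ge0$ be real numbers with sum $n>0$, and let $(x_i)$ be a probability vector. Then $\prod x_i^{n_i}\le\prod(n_i/n)^{n_i}$, with equality only if $x_i=n_i/n$ for all $i$.*

As in [12, Section 4], it follows that if $d$ applies $a\to z$ exactly $\#_{d,a\to z}$ times, then
$$\max_H q(d)=\prod_a N_a^{-N_a}\prod_{a\to z}\#_{d,a\to z}^{\,\#_{d,a\to z}}.\tag{3.1}$$
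When all $N_a$ are positive, the only maximizer is $q(a\to z)=\#_{d,a\to z}/N_a$.

**Lemma 3.2.** *Every trace satisfies $M_2\ge M_1\ge(eN)^{-m}$. The same bound holds for a collection of traces, where $m$ counts all steps and $N$ counts all rewritten letters. If the words of a trace are nonempty, then $M_2\ge(eN)^{-m}\prod_j|w_{j-1}|$.*

*Proof.* Let $k$ be the number of steps with a nonempty result, so $k\le\min(m,N)$. Let every letter select each of these steps with probability $1/N$ and produce its result. A letter that selects no step is erased. Any derivation in which each nonempty result comes from one letter has probability at least
$$N^{-k}(1-k/N)^{N-k}\ge(eN)^{-k}.$$
If all words are nonempty, there are $\prod_j|w_{j-1}|$ such derivations. ∎

The next lemma says that a concatenation can be concentrated only at the concatenation of the most likely parts.

**Lemma 3.3.** *Let $Y_1,\dots,Y_n$ be independent random words with $\Pr[Y_1\cdots Y_n=v]>2/3$. Then each $Y_i$ takes some value $v_i$ with probability greater than $2/3$, and $v=v_1\cdots v_n$.*

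*Proof.* Let $i\le l$. Once the words outside positions $i,\dots,l$ are fixed, at most one value of $Y_i\cdots Y_l$ gives the result $v$. Hence $Y_i\cdots Y_l$ takes some value $v_{i,l}$ with probability greater than $2/3$. Any three events of such probability intersect, so $v_{1,i}=v_{1,i-1}v_{i,i}$. Since $v_{1,n}=v$, the claim follows with $v_i=v_{i,i}$. ∎

Finally, the active letters of a primitive system form a positively regular, supercritical multitype branching process with bounded offspring. This viewpoint is standard for random substitutions [8]. Let $Z_j$ count the active letters of $w_j$. Survival has positive probability from each active letter. By the Kesten–Stigum theorem, $Z_j/\lambda^j$ converges almost surely to a finite limit, which is almost surely positive on survival ([9]; see [2, Chapter V]). Fix a bound $L\ge2$ on the lengths of the successors of $G$.

**Lemma 3.4.** *Let $G$ be primitive.*

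1. *Almost surely on survival, $|w_j|=\Theta(\lambda^j)$, and $|w_j|$ is eventually strictly increasing.*
2. *For each legal word $u$ there are $k$ and $\rho>0$ such that any active letter, rewritten any number $i\ge k$ of times, yields a word containing $u$ with probability at least $\rho$.*

*Proof.* We have $Z_j\le|w_j|\le|\omega|+L\sum_{i<j}Z_i$. Also $Z_{j+1}/Z_j\to\lambda>1$, and constants never disappear. This gives Item 1.

By primitivity, there is $k$ such that every active letter can derive a word containing $u$ in exactly $k$ steps. After $i-k$ steps, an active letter is present with at least the probability of survival. This gives Item 2. ∎

## 4 Determining the Optimal Systems of a Generic Sequence

This section makes no assumption about how the input was produced. We use the following condition instead.

**Definition 4.1.** Let $r$ be a positive integer. A pair of words $(x,y)$ is *$r$-generic* if:

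- **(G1)** no word of length $r$ occurs at two different positions of $y$;
- **(G2)** no nontrivial morphism maps a factor of $x$ of length $r$ to a factor of $y$.

A sequence $(w_0,\dots,w_m)$ is *$r$-generic* if every pair $(w_{j-1},w_j)$ is $r$-generic, no two of $w_1,\dots,w_m$ share a factor of length $r$, and $|w_0|\le\dots\le|w_m|$.

These properties persist when $r$ increases. By (G2), every factor of $x$ of length $r$ contains every letter. Otherwise, the morphism that fixes a missing letter and erases all others would map that factor to $\varepsilon$.

The first theorem shows that a system can give a generic step appreciable probability only by erasing almost everything. It is an anti-concentration bound for a noncommutative product, a theme studied for matrices in [15]. Its proof uses long factors as markers of position, a device that also appears in deterministic inference [3].

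**Theorem 4.2.** *If $(x,y)$ is $r$-generic, then every S0L-system $H$ over $V$ satisfies*
$$q(x\Rightarrow y)\le\exp\Bigl(1-\frac{\beta(H)\,|x|}{180\,r^2}\Bigr).$$

*Proof.* Assume $\beta=\beta(H)>0$, let $a$ attain $\beta$, and put $T=\lceil4r/\beta\rceil\le5r/\beta$. Consider a factor $u_1u_2u_3$ of $x$ with each $|u_i|=rT$. Let $U_1,U_2,U_3$ be the independent results of rewriting its three parts.

Each $u_i$ contains at least $T$ copies of $a$. The number of copies that are not erased has mean $\mu\ge4r$ and variance at most $\mu$. Chebyshev's inequality gives
$$\Pr[|U_i|<r]\le\frac{16}{9\mu}<\frac12.\tag{4.1}$$

No factor $v$ of $y$ has $\Pr[U_2=v]>2/3$. Otherwise, Lemma 3.3 would give $v=h(u_2)$, where $h$ maps each letter to its most likely successor. By (G2), $h$ would be trivial. Then $v=\varepsilon$, contrary to (4.1).

With probability at least $1/4$, both $U_1$ and $U_3$ have length at least $r$. Given such values, (G1) leaves at most one word $v$ for which $U_1vU_3$ is a factor of $y$. Hence $U_1U_2U_3$ fails to be a factor of $y$ with probability at least $\frac14\cdot\frac13=\frac1{12}$.

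The word $x$ contains at least $\beta|x|/(15r^2)-1$ disjoint factors of length $3rT$, and they are rewritten independently. If $H(x)=y$, each of them must produce a factor of $y$. The bound follows from $11/12\le e^{-1/12}$. ∎

We can now list all solutions of both problems.

**Theorem 4.3.** *Let $\theta=(w_0,\dots,w_m)$ be $r$-generic, with $m\ge1$ and $|w_0|\ge10^5r^3\ln(eN)$.*

1. *The derivation-optimal systems are exactly the systems $H_\alpha$ with $\alpha\equiv a$, where $a$ is a letter minimizing $N_a$. For such a letter,*
$$M_1(\theta)=\frac{(N_a-m)^{N_a-m}}{N_a^{N_a}}.$$
2. *The sequence-optimal systems are exactly the systems $H_\alpha$ for which $\alpha$ maximizes $\Psi$. In particular, $M_2(\theta)=\max_\alpha\Psi(\alpha)$.*

*Proof.* Call a word *long* if it has length at least $r$, and *short* if it is nonempty and not long. A long word has at most one occurrence in $w_1,\dots,w_m$ altogether. Every letter occurs at least twice in each of $w_0,\dots,w_{m-1}$. So $N_a>m$ for all $a$, and every map from steps to letters is an assignment.

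For a map $c:V^*\to V^*$, let $H^c$ be the system in which a letter draws a successor $z$ as in $H$ and is then rewritten as $c(z)$.

Let $H$ be optimal and put $\beta=\beta(H)$. If $H$ is sequence-optimal, put $Q_j=q(w_{j-1}\Rightarrow w_j)$. If $(H,d)$ is derivation-optimal, let $Q_j$ be the probability of the rewriting that $d$ uses in step $j$. In either case the optimal value is $\prod_jQ_j$.

**Part 1: estimates for both problems.** By Lemma 3.2, some step has probability at least $1/(eN)$. Theorem 4.2 then gives
$$\beta\le\frac{180r^2(1+\ln(eN))}{|w_0|}\le\frac1{200r}.$$

Fix a step $j$. Write $x=w_{j-1}$, $y=w_j$ and $K=\lceil|x|/(4r)\rceil$, so that $K\ge25000r^2$.

Compare $H$ with the system in which every letter produces $y$ with probability $1/N$ and otherwise follows $H$. In step $j$, let the first letter produce $y$ and erase the rest. In all other steps, use the same rewritings as before. This achieves a value of at least
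$$\frac1N\Bigl(1-\frac1N\Bigr)^{N-1}(1-\beta)^{|x|}\prod_{i\ne j}Q_i.$$
Optimality of $H$ therefore implies
$$Q_j\ge\frac{e^{-2\beta|x|}}{eN}\ge e^{-K}.$$

Let $\sigma\le\beta$ be the largest probability, over all letters, of drawing a short successor. For a random rewriting of $x$, let $E$ be the event that at least $K$ successors are nonempty. Let $E'\subseteq E$ be the event that at least $K$ successors are short. Since $\binom{|x|}{K}\le(4er)^K$ and $4er\beta\le e^{-2}$,
$$\Pr(E)\le e^{-2K}\le\frac{Q_j}2,\qquad \Pr(E')\le4er\sigma\,e^{-2(K-1)}\le\frac{\sigma Q_j}4.\tag{4.2}$$
We will use two properties of these events.

- **(a)** Outside $E$, every letter has an erased occurrence, because $|x|_a\ge\lfloor|x|/r\rfloor\ge K$.
- **(b)** Outside $E'$, the short successors have total length at most $(K-1)r<|y|/4$.

**Part 2: derivation-optimal systems.** By (4.2), the rewriting used by $d$ in any step lies outside the corresponding event $E$. By (b), step $j$ therefore uses a long successor $z_j$. The words $z_j$ are distinct, and each is used exactly once in $d$.

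Put $c(z_j)=w_j$, and $c(z)=\varepsilon$ for all other words $z$. Applying $c$ to the successors in $d$ gives a derivation of $\theta$ in $H^c$, and no factor of its probability decreases.

Suppose $H$ had a production $a\to z$ with $z\notin\{\varepsilon,z_1,\dots,z_m\}$. Then $a\to\varepsilon$ would be strictly more probable in $H^c$ than in $H$. By (a), $d$ uses $a\to\varepsilon$, so this contradicts optimality. Hence $z_j$ is the only nonempty successor in step $j$, and $z_j=w_j$.

Thus $d$ has some type $\alpha$. By (3.1), $H=H_\alpha$ and $q(d)=\Phi(\alpha)$. The function $\ln\Phi$ is strictly convex in $(k_a)$ on the simplex $\sum_ak_a=m$. Its maxima are therefore at vertices, where $\alpha$ is constant. Finally, $(n-m)\ln(n-m)-n\ln n$ is strictly decreasing in $n$. This proves Item 1.

**Part 3: a sequence-optimal system has no short successors.** Choose one position $i_j$ in each word $w_j$, $1\le j\le m$, and write $\mathbf i=(i_1,\dots,i_m)$. Put $c_{\mathbf i}(z)=w_j$ if $z$ is a long factor of $w_j$ whose occurrence covers $i_j$. Put $c_{\mathbf i}(z)=\varepsilon$ for all other $z$. We compare $H$ with the systems $H^{c_{\mathbf i}}$, averaged over $\mathbf i$.

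Fix a step $j$, with the notation of Part 1. The *skeleton* $\xi$ of a rewriting of $x$ records which positions receive long successors and what those successors are. Let $\Xi$ be the set of skeletons of positive probability for which
$$\pi(\xi)=\Pr[H(x)=y\mid\xi]>0.$$
For $\xi\in\Xi$, the long successors occupy disjoint intervals of $y$, and $\xi$ determines these intervals by (G1). Let $f(\xi)$ be the fraction of $y$ that they cover.

Let $A_j(i)$ be the total probability of the skeletons in $\Xi$ that cover position $i$. Given a skeleton in $\Xi$ that covers $i_j$, the map $c_{\mathbf i}$ turns exactly one successor into $y$ and erases all others, whatever the short successors are. Hence $H^{c_{\mathbf i}}$ generates $\theta$ with probability at least $\prod_jA_j(i_j)$. Averaging over $\mathbf i$ and using optimality, we get
$$\prod_j\bar A_j\le\prod_jQ_j,\qquad\text{where}\qquad \bar A_j=\sum_{\xi\in\Xi}\Pr(\xi)f(\xi)=\mathbb E\Bigl[\frac{f(\xi)}{\pi(\xi)}\,\mathbf 1_{\{H(x)=y\}}\Bigr].\tag{4.3}$$

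We now bound $f/\pi$ from below. Given $\xi\in\Xi$, the successors outside the skeleton are independent, and each is empty with probability at least $1-\beta>2/3$. For the result to be $y$, their concatenation must be the word $v$ left by deleting the covered intervals from $y$. Consider a rewriting with result $y$ that lies outside $E'$. By (b), its skeleton has $f>3/4$.

- If $f<1$, then $v\ne\varepsilon$, and Lemma 3.3 gives $\pi\le2/3$. Thus $f/\pi\ge9/8\ge1+\sigma$.
- If $f=1$, then $f/\pi\ge1$. Suppose the rewriting also lies outside $E$. By (a), a letter attaining $\sigma$ has an occurrence outside the skeleton. Given $\xi$, this occurrence draws a short successor with probability at least $\sigma$. Since $v=\varepsilon$, we get $\pi\le1-\sigma$, and so $f/\pi\ge1+\sigma$.

So $f/\pi\ge1$ outside $E'$, and $f/\pi\ge1+\sigma$ outside $E$. By (4.2),
$$\bar A_j\ge\bigl(Q_j-\Pr(E')\bigr)+\sigma\bigl(Q_j-\Pr(E)\bigr)\ge(1+\sigma/4)\,Q_j.$$
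This holds for every $j$, so (4.3) forces $\sigma=0$.

**Part 4: all nonempty successors are observed words.** Since $\sigma=0$, every rewriting of $w_{j-1}$ into $w_j$ under $H$ still gives $w_j$ after any $c_{\mathbf i}$ is applied.

Suppose $H$ has a production $a\to z$ in which $z$ is a long proper factor of some $w_j$, $j\ge1$. Choose $i_j$ inside the occurrence of $z$. The rewriting of $w_{j-1}$ that applies $a\to z$ once and erases everything else has positive probability. It gives $w_j$ after $c_{\mathbf i}$ is applied, but not before. So $H^{c_{\mathbf i}}$ is strictly better than $H$, which is impossible.

A production whose successor is a factor of none of $w_1,\dots,w_m$ is also impossible, since deleting it and renormalizing would increase $q(\theta)$. Hence all successors of $H$ lie in $\{\varepsilon,w_1,\dots,w_m\}$.

**Part 5: the probabilities.** Write $X_{ja}=q(a\to w_j)$ and $\eta_a=q(a\to\varepsilon)>0$. None of $w_1,\dots,w_m$ is a factor of another, so
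$$q(\theta)=\prod_a\eta_a^{N_a}\prod_jR_j,\qquad R_j=\sum_a\frac{|w_{j-1}|_aX_{ja}}{\eta_a}.$$
As in the EM method [5], introduce the weights $\gamma_{ja}=|w_{j-1}|_aX_{ja}/(\eta_aR_j)$, and put $\kappa_a=\sum_j\gamma_{ja}$. Let $\alpha$ be a random assignment with independent values and $\Pr[\alpha(j)=a]=\gamma_{ja}$, so that $\mathbb E\,k_a=\kappa_a$. Omitting terms with $\gamma_{ja}=0$, we have
$$\begin{aligned}
\ln q(\theta)&=\sum_{j,a}\gamma_{ja}\ln\frac{|w_{j-1}|_aX_{ja}}{\gamma_{ja}}+\sum_a(N_a-\kappa_a)\ln\eta_a\\
&\le\sum_{j,a}\gamma_{ja}\ln|w_{j-1}|_a+\sum_a\bigl[(N_a-\kappa_a)\ln(N_a-\kappa_a)-N_a\ln N_a\bigr]\\
&\le\mathbb E\ln\Psi(\alpha)\le\ln\max\Psi .
\end{aligned}$$
The first inequality is Lemma 3.1, applied to each letter $a$ with exponents $\gamma_{1a},\dots,\gamma_{ma},N_a-\kappa_a$. The second is Jensen's inequality.

Each $H_\alpha$ achieves the value $\Psi(\alpha)$, so optimality of $H$ forces equality throughout. By strict convexity, each $k_a$ has variance $\sum_j\gamma_{ja}(1-\gamma_{ja})=0$. Thus $\alpha$ is a fixed assignment, and it maximizes $\Psi$. The equality case of Lemma 3.1 gives $H=H_\alpha$. This proves Item 2. ∎

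## 5 Determining the Optimal Systems of a Random Trace

To answer Question 1, we show that traces of an admissible system are generic with $r$ polynomial in $m$. We make no attempt to optimize exponents.

Call a word a *fork* if it can derive, in one step, two words neither of which is a prefix of the other.

**Lemma 5.1.** *Every admissible system has a legal fork.*

*Proof.* Suppose there is none. Some active letter $a$ has two successors, and these must have the form $x$ and $xv$ with $v\ne\varepsilon$. If $au$ is legal and $u\Rightarrow z$, then $xz$ is a prefix of $xvz$. So $z$ is a prefix of $vz$, and hence of $vvv\cdots$.

Let $y$ be any legal word. Since $\lambda>1$, an active letter derives a word with two occurrences of active letters. By Lemma 3.4, for large $i$ the left occurrence can derive a word containing $a$ in $i$ steps, and the right one can derive a word containing $y$ in $i+1$ steps. Thus $y$ is a factor of a word $z$ as above. This makes the system periodic, a contradiction. ∎

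**Lemma 5.2.** *Let $G$ be primitive and $u$ legal. For all large $j$, with probability at least $1-e^{-j}$, every factor of $w_{j-1}$ of length $j^4$ contains $u$.*

*Proof.* Take $k$ and $\rho$ from Lemma 3.4, and let $D$ be a large constant. Rewrite a single letter $i<j$ times. Let $Y$ be the result, and let $Z'_l$ count the active letters after $l$ steps.

Suppose $|Y|\ge Dj^2$. Then the letter is active, $i>k$, and $|Y|\le Lj\max_{l<i}Z'_l$. Since $Z'_{l+1}\le LZ'_l$, some $l\le i-k$ has $Z'_l\ge Dj/L^{k+1}$. For a fixed $l\le i-k$, given the first $l$ steps, each active letter independently contributes an occurrence of $u$ to $Y$ with probability at least $\rho$. Summing over $l$ gives
$$\Pr\bigl[|Y|\ge Dj^2\text{ and }Y\text{ avoids }u\bigr]\le j\exp(-\rho Dj/L^{k+1}).$$

View the letters of $w_0,\dots,w_{j-1}$ as the nodes of the derivation forest. The *yield* of a node is the part of $w_{j-1}$ that descends from it. There are at most $|\omega|L^j$ nodes. For $D$ large enough, with probability at least $1-e^{-j}$, every yield that avoids $u$ is shorter than $Dj^2$.

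Any interval $I$ of $w_{j-1}$ is tiled by the yields of the topmost nodes whose yields are nonempty and contained in $I$. Each such node lies in the axiom, or has a parent whose yield crosses an end of $I$. Each level has at most two such parents, so there are at most $|\omega|+2Lj$ tiles. An interval avoiding $u$ therefore has length at most $(|\omega|+2Lj)Dj^2<j^4$. ∎

**Lemma 5.3.** *Let $G$ be admissible. For all large $j$, with probability at least $1-2^{-j}$, the pair $(w_{j-1},w_j)$ is $j^{17}$-generic and $w_j$ shares no factor of length $j^{17}$ with an earlier word.*

*Proof.* Fix a legal fork $u$. There is $\delta>0$ such that, for every infinite word $z$, the word $G(u)$ is a prefix of $z$ with probability at most $e^{-\delta}$.

Condition on $w_0,\dots,w_{j-1}$, and write $x=w_{j-1}$ and $y=w_j$. By Lemma 5.2 we may assume that every factor of $x$ of length $j^4$ contains $u$ and all letters. This discards probability at most $(|V|+1)e^{-j}$.

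Rewrite $x$ from left to right. Let $x'$ be a factor of length $nj^4$ at a fixed position, and let $z$ be an infinite word determined by the choices made to its left. As $x'$ contains $n$ disjoint copies of $u$,
$$\Pr[\text{the image of }x'\text{ is a prefix of }z]\le e^{-\delta n}.\tag{5.1}$$
Note also that an interval of $y$ of length at least $L(\ell+2)$ contains the whole image of some factor of $x$ of length $\ell$.

*Repetitions.* Put $W=w_0w_1\cdots w_j$, so $|W|\le|\omega|L^{j+1}$. Suppose a word of length $j^7$ occurs in $y$ and also occurs $\Delta\ge1$ positions earlier in $W$. The later occurrence contains the image of a factor $x'$ of length $j^6$. This image is a prefix of $vvv\cdots$, where $v$ consists of the $\Delta$ letters of $W$ just before it.

There are $e^{O(j)}$ choices for $\Delta$ and the position of $x'$. By (5.1), such a repetition has probability at most $e^{O(j)-\delta j^2}$. If there is no such repetition, then (G1) and the assertion about earlier words both hold.

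*Morphisms.* Suppose there is no such repetition, but a nontrivial morphism $h$ maps a factor $x''$ of $x$ of length $j^{17}$ to a factor of $y$. Every letter occurs at least $j^{13}$ times in $x''$. Hence $|h(a)|<j^7$ for all $a$, and $|h(x'')|\ge j^{13}$.

It follows that the image of some factor $x'$ of length $j^{12}$ is a prefix of a suffix of $h(x'')$. There are $e^{O(j^7)}$ choices for $h$, the suffix, and the positions of $x'$ and $x''$. Extend the suffix arbitrarily to an infinite word and apply (5.1). The total probability is at most $e^{O(j^7)-\delta j^8}$.

For large $j$, the three error probabilities sum to at most $2^{-j}$. ∎

**Theorem 5.4.** *Let $w_0,w_1,\dots$ be a random trace of an admissible system, and put $\theta=(w_0,\dots,w_m)$. Almost surely on survival, the following hold for all large $m$.*

1. *For every $s$ with $53\log_\lambda m\le s<m$, the optimal systems for $(w_s,\dots,w_m)$ are exactly the memorizing systems listed in Theorem 4.3.*
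2. *Every optimal system $H$ for $\theta$ has $\beta(H)=O(m^{36}\lambda^{-m})$.*
3. *Every derivation-optimal system for $\theta$ is a memorizing system.*
4. *$M_1(\theta)=\lambda^{-m^2+O(m\log m)}$ and $M_2(\theta)=\lambda^{-m^2/2+O(m\log m)}$.*

*The implied constants may depend on the system and the trace, but not on $m$.*

*Proof.* By the Borel–Cantelli lemma, the conclusion of Lemma 5.3 holds for all large $j$. By Lemma 3.4, the lengths $|w_j|=\Theta(\lambda^j)$ are strictly increasing from some index $j_0$ on, and $N=\Theta(\lambda^m)$.

*Item 1.* The sequence $(w_s,\dots,w_m)$ is $m^{17}$-generic. Its first word has length $\Omega(m^{53})$, whereas Theorem 4.3 requires only length $O(m^{52})$.

*Item 2.* By Lemma 3.2, $q(w_{m-1}\Rightarrow w_m)\ge(eN)^{-m}=e^{-O(m^2)}$. Apply Theorem 4.2 to this step with $r=m^{17}$.

*Item 3.* Let $(H,d)$ be derivation-optimal, and suppose $d$ makes $m+k$ non-erasing applications. By (G2), every $N_a$ is $\Omega(\lambda^m/m^{17})$. The probabilities of $H$ are the relative frequencies in $d$, so Item 2 gives $m+k\le\beta(H)N=O(m^{36})$.

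Form $d'$ by keeping one non-erased letter in each step $j$, rewriting it as $w_j$, and erasing the others. We compare the values (3.1) for $d$ and $d'$. Each of the $k$ new erasures raises some count $n\ge\lambda^{m/2}$ by one. This multiplies the value by $(n+1)^{n+1}/n^n\ge\lambda^{m/2}$.

The non-erasing productions contribute a factor of at least $1$ for $d'$. In $d$, the steps with several non-erasing applications contain at most $2k$ of them, and any other step $j$ uses the successor $w_j$. So, apart from at most $2k+j_0$ exceptions, the non-erasing applications have pairwise distinct successors. At most $4k+2j_0$ of them therefore use a production that is applied more than once. Their factor in (3.1) is at most $(m+k)^{4k+2j_0}$.

For large $m$ and $k\ge1$, this last number is smaller than $\lambda^{mk/2}$, so $d'$ would be better than $d$. Hence $k=0$. Then $d$ has some type $\alpha$, and $H=H_\alpha$.

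*Item 4.* Each step needs a non-erased letter. For the respective optimal systems, this gives
$$M_1\le\beta(H)^m,\qquad M_2\le\beta(H)^m\prod_j|w_{j-1}|.$$
Since $\prod_j|w_{j-1}|=\lambda^{m^2/2+O(m)}$, Item 2 gives the upper bounds. Lemma 3.2 gives the lower bounds. ∎

By Item 4, the values of the two problems of [12] are related on typical data by $M_1=M_2^{\,2+o(1)}$.

**Remark.** Neither exclusion in the definition of admissibility can be dropped. A deterministic system has $M_1=M_2=1$. For the periodic system with $A\to A$ and $A\to AA$ equally likely, suppose $|w_{j-1}|=n$. Chebyshev's inequality confines $w_j$ to $O(j\sqrt n)$ values, except with probability $j^{-2}$. By the Borel–Cantelli lemma, the observed steps eventually have probability at least $j^{-3}n^{-1/2}$. Hence $M_2\ge\lambda^{-m^2/4-O(m\log m)}$, and Item 4 fails.

## 6 Determining the Number of Traces Needed

We turn to Question 2, in which the input consists of several traces, as in [4].

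**Theorem 6.1.** *Let $\theta_1,\dots,\theta_t$ be independent $m$-step traces of an admissible system $G$, where $m\to\infty$ and $t=t(m)\to\infty$. Let $H$ be any system maximizing $\prod_iq(\theta_i)$.*

1. *If $\ln t\le\lambda^m/m^{36}$, then $\beta(H)\to0$ in probability. In particular, the chance that $H$ erases the entire axiom in its first step tends to one.*
2. *If $\ln t\ge m^4\lambda^m$, then the total variation distance between the laws of the $m$-step traces of $H$ and $G$ tends to zero in probability.*

*Proof.* *Item 1.* Call a trace *good* if its last pair of words is $m^{17}$-generic and $|w_{m-1}|\ge c\lambda^m$. By the Kesten–Stigum theorem and Lemma 5.3, we can fix $c>0$ so that a trace is good with probability at least $2c$ for all large $m$. With probability tending to one, at least $ct$ of the traces are good.

The collection has $mt$ steps, and its number $N$ of rewritten letters satisfies $\ln N=O(m+\ln t)$. Lemma 3.2 gives $\prod_iq(\theta_i)\ge(eN)^{-mt}$. So the last step of some good trace has probability at least $(eN)^{-m/c}$ under $H$. Theorem 4.2 now yields
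$$\beta(H)=O\bigl(m^{35}(m+\ln t)\lambda^{-m}\bigr)=O(1/m).$$

*Item 2.* Let $\mu$ and $\nu$ be the trace laws of $G$ and $H$. Let $\hat\mu$ be the empirical law of the sample, and let $D$ denote relative entropy. Since $G$ is one of the competing systems, $D(\hat\mu\|\nu)\le D(\hat\mu\|\mu)$. By Pinsker's inequality and the triangle inequality, the total variation distance between $\mu$ and $\nu$ is at most $\sqrt{2D(\hat\mu\|\mu)}$. It suffices to show that $\mathbb E\,D(\hat\mu\|\mu)\to0$.

We have $\mathbb E[\hat\mu(\theta_1)\mid\theta_1]\le\mu(\theta_1)+1/t$. Also $\ln(1+z)\le z^\tau/\tau$ for $z\ge0$ and $0<\tau\le1$. Symmetry and Jensen's inequality give
$$\mathbb E\,D(\hat\mu\|\mu)=\mathbb E\ln\frac{\hat\mu(\theta_1)}{\mu(\theta_1)}\le\mathbb E\ln\Bigl(1+\frac1{t\,\mu(\theta_1)}\Bigr)\le\frac{\mathbb E\,\mu(\theta_1)^{-\tau}}{\tau\,t^{\tau}}.\tag{6.1}$$

To bound the last expectation, give the constants weight $0$. Weight the active letters by a right Perron eigenvector whose entries are all at least $1$. One rewriting then multiplies expected weight by $\lambda$. Let $S_j\ge Z_j$ be the weight of $w_j$, and let $B$ bound the weight of every successor.

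If $0\le s\le1/(Bm)$ and $0\le Y\le B$, then $e^{sY}\le1+(1+1/m)sY$. For such $s$, independence gives
$$\mathbb E\bigl[e^{sS_{j+1}}\mid w_j\bigr]\le e^{s\lambda(1+1/m)S_j}.$$
Start from $s_0=1/(eBm\lambda^m)$ and iterate at most $m$ times. The parameter never exceeds $1/(Bm)$, so $\mathbb E\,e^{s_0S_j}\le e^{S_0/(Bm)}=O(1)$ for all $j\le m$.

Let $e^{-\kappa}<1$ be the smallest production probability of $G$. Then $\mu(\theta_1)\ge\exp(-\kappa\sum_{j<m}S_j)$. With $\tau=s_0/(\kappa m)$, convexity gives
$$\mathbb E\,\mu(\theta_1)^{-\tau}\le\frac1m\sum_{j<m}\mathbb E\,e^{s_0S_j}=O(1).$$
Since $1/\tau=\Theta(m^2\lambda^m)$ and $\tau\ln t=\Omega(m^2)$, the bound (6.1) tends to zero. ∎

The transition from collapse to learning thus occurs at $\ln\ln t=m\ln\lambda+O(\log m)$.

## 7 Algorithm

The nonlinear program of [12] has one term for each derivation of $\theta$. Under the hypotheses of Theorem 4.3, it can be replaced by a calculation on letter counts. Below, $\mathbf e_a$ is the unit vector of the letter $a$. We write $\Phi(\mathbf k)$ because $\Phi(\alpha)$ depends only on $\mathbf k=(k_a)$.

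**Algorithm 1: Optimal systems of a generic sequence**

1. Compute all counts $|w_{j-1}|_a$ and $N_a$.
2. Choose a letter $a$ with the smallest $N_a$, and set $\alpha_1\equiv a$.
3. Set $T[\mathbf 0]=1$. For $j=1,\dots,m$ and each nonnegative integer vector $\mathbf k$ with sum $j$, set
$$T[\mathbf k]=\max_{a:\,k_a>0}\;|w_{j-1}|_a\,T[\mathbf k-\mathbf e_a],$$
and record a maximizing letter.
4. Among the vectors with sum $m$, choose $\mathbf k$ maximizing $T[\mathbf k]\,\Phi(\mathbf k)$. Follow the recorded letters backwards to obtain an assignment $\alpha_2$.
5. Return $H_{\alpha_1}$ and $H_{\alpha_2}$.

By induction on $j$, the entry $T[\mathbf k]$ is the largest value of $\prod_{i\le j}|w_{i-1}|_{\alpha(i)}$ over assignments of the first $j$ steps with count vector $\mathbf k$. So $\alpha_2$ maximizes $\Psi$. By Theorem 4.3, $H_{\alpha_1}$ is derivation-optimal and $H_{\alpha_2}$ is sequence-optimal.

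The table has at most $(m+1)^{|V|}$ entries, and all numbers involved have $O(N\log N)$ bits. The algorithm is therefore exact, and takes polynomial time for a fixed alphabet. On the random inputs of Theorem 5.4(1) we have $m=O(\log N)$. With fast integer multiplication, the time is then linear in the input length up to logarithmic factors.

## 8 Conclusion

For admissible systems, our two questions have the following answers.

1. The optimal systems for a long surviving trace converge to the system that erases every letter. Once $O(\log m)$ initial words are dropped, they are exactly the memorizing systems of Theorem 4.3.
2. The number $t$ of independent traces needed to avoid this satisfies $\ln t=\lambda^m$, up to a polynomial factor in $m$.

The failure lies in the objective, so a better solver cannot remove it. Learning from a practical amount of data requires a restriction or a penalty on the productions. The heuristic of [4] assumes non-erasing productions and searches over bounded successor lengths, so its experimental success is compatible with our results.

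Two problems remain open. When no initial words are dropped, we have found the limit of the sequence-optimal systems and the asymptotics of their value, but not their exact form. It would also be useful to determine the optimal systems when erasing is forbidden and successor lengths remain unbounded.
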